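# The Limits of Quadratic Optimality: PageRank Clustering from a Random Half of a Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeneralACL and HyperACL algorithms of Li, Fu, Liu and He sweep a single PageRank vector started from many seeds, and come with a square-root guarantee on conductance. We determine how far this guarantee can be improved by tuning the restart probability. Throughout, the seeds are a uniformly random subset of a cluster that has conductance $\varphi$ and at most half of the total volume.

On simple unweighted undirected graphs, the best worst-case guarantee is $\Theta(\varphi\log^2(1/\varphi))$. With edge weights, weighted self-loops or weighted hyperedges, it is $\Theta(\sqrt\varphi)$. On unweighted directed graphs of out-degree at most $\Delta\ge2$, it is $\varphi^{e(\Delta)}$ up to powers of $\log(1/\varphi)$, where $e(2)=4/7$, $e(3)=\log36/\log972\approx0.521$, and $e(\Delta)=1/2$ for $\Delta\ge4$. The upper bounds hold with probability at least $1/2$. The lower bounds hold with probability $1-o(1)$, for all restart probabilities at once, on instances where the cluster is the unique optimal cut.

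## 1 Introduction

Seeded clustering asks for a set of small conductance near some given vertices. The Andersen–Chung–Lang (ACL) method [1, 2] sorts the vertices by normalized personalized PageRank and returns the best prefix. Li, Fu, Liu and He [10] apply it to weighted, directed and self-looped graphs, and to hypergraphs with edge-dependent vertex weights (EDVW). Their analysis compares a random subset of the optimal cluster with its complement in that cluster. With restart probability equal to the optimal conductance $\varphi$, and under two conditions on the cluster, they state the bound $O(\sqrt\varphi)$ with probability $1/2$.

That bound is the same for every class of graphs. Yet random seeds of this density reveal much more than one starting vertex, and hard examples for a single seed do not show that the square root is needed.

In this work, we find the best guarantee of the same sweep when the restart probability $\alpha$ is free. It depends on the class of graphs, as Table 1 shows.

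| Class | Best worst-case conductance | Order of an $\alpha$ attaining the upper bound |
|---|---|---|
| Simple, unweighted, undirected | $\Theta(\varphi\log^2(1/\varphi))$ | $\log^{-4}(1/\varphi)$ |
| Unweighted, out-degree $\le2$ | $\tilde\Theta(\varphi^{4/7})$ | $\varphi^{2/7}$ |
| Unweighted, out-degree $\le3$ | $\tilde\Theta(\varphi^{\log36/\log972})$ | $\varphi^{\log9/\log972}$ |
| Unweighted, out-degree $\le\Delta$, for $\Delta\ge4$ | $\tilde\Theta(\sqrt\varphi)$ | $\varphi$ |
| Edge weights, weighted self-loops, or EDVW | $\Theta(\sqrt\varphi)$ | $\varphi$ |

*Table 1: PageRank sweeps seeded by a uniformly random subset of the cluster. The notation $\tilde\Theta$ hides powers of $\log(1/\varphi)$. No bound depends on the size of the graph.*

Thus the square root in [10] is optimal for this algorithm on complex graphs, while changing one parameter removes it on simple graphs. The improvement needs no assumption on the internal connectivity of the cluster.

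The differences come from *traps*: small sets that hold the walk for a long time. A trap on $k$ vertices gets no seed with probability $2^{-k}$, and PageRank may then rank it below vertices outside the cluster. Its conductance is $\Omega(k^{-2})$ in a simple graph, can be about $\Delta^{-k}$ in a directed graph, and can be arbitrarily small with weights.

## 2 Preliminaries

We write $\bar A=V\setminus A$, $1_A$ for the indicator of $A$, and $a_+=\max(a,0)$. The letter $c$ denotes positive absolute constants.

**Definition 1** (Graphs). A *discrete graph* is undirected and unweighted, with no loops or parallel edges. An *unweighted directed graph* has no loops or parallel arcs. The walk on a graph chooses an outgoing edge with probability proportional to its weight.

**Definition 2** (EDVW hypergraphs [6]). An EDVW hypergraph has hyperedge weights $\omega(e)$ and vertex weights $\gamma_e(v)$. Its walk chooses an incident hyperedge $e$ proportionally to $\omega(e)$, and then a vertex $v\in e$ proportionally to $\gamma_e(v)$.

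We assume that the transition matrix $P$ is irreducible. Let $\pi$ be a stationary measure, with any convenient normalization. An *arc* is a pair $(u,v)$ with $P(u,v)>0$, and its *flow* is $Q(u,v)=\pi(u)P(u,v)$. The *reversed walk* has transition matrix $P^*(v,u)=Q(u,v)/\pi(v)$.

## 3 Local Clustering from Random Seeds

### 3.1 Volumes and Conductance

**Definition 3** (Conductance). For $\emptyset\ne A\subsetneq V$, let
$$\mathrm{vol}(A)=\pi(A),\qquad |\partial A|=Q(A,\bar A)=Q(\bar A,A),\qquad \Phi(A)=\frac{|\partial A|}{\min(\mathrm{vol}(A),\mathrm{vol}(\bar A))}.$$

A set *separates* two vertices if it contains exactly one of them. An arc *crosses* $A$ if $A$ separates its ends. The crossing arcs have total flow $2|\partial A|$.

Throughout, $S$ is a fixed nonempty set with $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$, and $\varphi=\Phi(S)$. The seed set $D$ is a uniformly random subset of $S$. An empty seed set counts as a failure.

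### 3.2 The PageRank Sweep

**Definition 4** (Sweep [1, 10]). Let $\psi_D=\pi1_D/\mathrm{vol}(D)$. For $\alpha\in(0,1)$, let
$$p=\alpha\psi_D+(1-\alpha)\,p\,(I+P)/2.$$
The *sweep sets* are the nonempty proper prefixes of the vertices in decreasing order of $p/\pi$. We write $\Phi_\alpha(D)$ for their least conductance.

This is the output conductance of GeneralACL and HyperACL without early stopping. Our bounds hold for every way of breaking ties. The lower bounds also cover early stopping.

Put $f=\mathrm{vol}(D)\,p/\pi$ and $\beta=2\alpha/(1-\alpha)$. The PageRank equation becomes
$$(1+\beta)\pi(v)f(v)=\beta\pi(v)1_D(v)+\sum_uQ(u,v)f(u).\tag{1}$$
Its solution is
$$f(v)=\mu_v(D),\qquad \mu_v=\sum_{t\ge0}\beta(1+\beta)^{-t-1}(P^*)^t(v,\cdot).$$
Each $\mu_v$ is a probability distribution, so $0\le f\le1$. Each sweep set $A$ has a *threshold* $\tau$ with $\{f>\tau\}\subseteq A\subseteq\{f\ge\tau\}$.

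## 4 How Far Quadratic Optimality Can Be Improved

### 4.1 Upper Bounds on the Sweep

We first bound the sweep in terms of the part of $S$ that receives little PageRank.

**Lemma 5.** *Let $\beta,\theta\in(0,1]$, $Z=\{v\in S:f(v)<\theta\}$ and $\zeta=\mathrm{vol}(Z)/\mathrm{vol}(S)$. If $\zeta\le4/5$ and $\varphi\le\beta\theta/4$, then*
$$\Phi_\alpha(D)=O\Big(\frac{\varphi}{\theta\sqrt\beta}+\zeta\sqrt\beta\Big).\tag{2}$$
*If also $\theta\le\beta/2$, then for every integer $\ell\ge1$,*
$$\Phi_\alpha(D)=O\Big(\frac{\varphi}{\theta\sqrt\beta}+\ell(\zeta\beta+\varphi)+R_\ell\Big),\tag{3}$$
*where $R_\ell\ge0$ is a function of $D$ with $\mathbb ER_\ell\le2^{-\ell}$.* (Proof in Appendix B.1)

Bound (2) uses the Cauchy–Schwarz step of Cheeger's inequality. Bound (3) avoids that step inside $S$, because a walk rarely visits many distinct vertices of $S$ without meeting a seed.

For $2\le\Delta\le4$, define
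$$\kappa=\log_\Delta2,\qquad e(\Delta)=\frac{2+2\kappa}{5+2\kappa}=\frac{\log(4\Delta^2)}{\log(4\Delta^5)}.$$

**Theorem 6.** *Let $\varphi$ be below a suitable absolute constant.*

1. *For every chain, $\beta=100\varphi$ gives $\Phi_\alpha(D)=O(\sqrt\varphi)$ with probability at least $1/2$.*
2. *For a discrete graph, some $\beta=\Theta(\log^{-4}(1/\varphi))$, depending only on $\varphi$, gives $\Phi_\alpha(D)=O(\varphi\log^2(1/\varphi))$ with probability at least $1-\varphi$.*
3. *Suppose every positive entry of $P$ is at least $1/\Delta$, where $2\le\Delta\le4$. Then $\beta=\varphi^{2/(5+2\kappa)}$ gives $\Phi_\alpha(D)=O(\varphi^{e(\Delta)}\log^3(1/\varphi))$ with probability $1-O(1/\log(1/\varphi))$.*

(Proof in Appendix B.2)

Part 1 is a version of the guarantee in [10], included for completeness. Parts 2 and 3 are the improvements.

### 4.2 Inverting the PageRank Order

To defeat a sweep, we make it rank two vertices $x\in S$ and $y\notin S$ in the wrong order. Traps do this when $\beta$ is not too small. The next lemma handles arbitrarily small $\beta$.

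**Lemma 7.** *Let $r,x\in S$ and $r',y\notin S$. Suppose the reversed walk hits $r$ before $r'$ with probability $4/5$ from $y$ and $1/5$ from $x$. Suppose it hits $\{r,r'\}$ in expected time at most $T$ from $x$, from every vertex of $\bar S$, and from every tail of an arc leaving $S$. If*
$$f(r)\ge10\beta T\qquad\text{and}\qquad f(r)\,\mathrm{vol}(\bar S)>20T|\partial S|,$$
*then every sweep set separating $r$ from $r'$ also separates $x$ from $r$, or $y$ from $r'$.* (Proof in Appendix B.3)

### 4.3 Matching Lower Bounds

**Definition 8** (Hard family). A sequence of instances $(P,S)$ with $\varphi\to0$ is *hard at level* $\Lambda(\varphi)$ if:

- $\mathrm{vol}(S)\le\mathrm{vol}(V)/3$, and $S,\bar S$ are the only minimizers of $\Phi$;
- with probability $1-o(1)$ over $D$, we have $\Phi_\alpha(D)\ge\Lambda(\varphi)$ for all $\alpha\in(0,1)$.

For $\emptyset\ne D\subsetneq S$, the first property makes $S$ the optimal set containing $D$, and also the optimal set containing $S\setminus D$. So both conditions of [10] hold. There the seeds are drawn uniformly from the subsets of $V$. Conditioned on the optimal cluster being $S$, this is our distribution, apart from the empty set.

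**Theorem 9.** *There is a family of discrete graphs that is hard at level $\Omega(\varphi\log^2(1/\varphi))$. Each of the following classes has a family that is hard at level $\Omega(\sqrt\varphi)$:*

- *undirected graphs with unit edges and weighted self-loops;*
- *weighted undirected graphs without loops;*
- *EDVW hypergraphs.*

(Proof in Appendix B.4)

**Theorem 10.** *For each $\Delta\in\{2,3,4\}$, there is a family of unweighted directed graphs of out-degree at most $\Delta$ that is hard at level $\varphi^{e(\Delta)}/\log^{O(1)}(1/\varphi)$.* (Proof in Appendix B.5)

Since $e(4)=1/2$, the family for $\Delta=4$ covers all larger bounds on the out-degree. Theorems 6, 9 and 10 together give Table 1.

## 5 Related Works

**PageRank Clustering.** The sweep comes from [1], and its directed version from [2]. Andersen and Lang [3] analyze random walks from seed sets. The multi-seed algorithms and the seeding model studied here come from [10]. Zhu, Lattanzi and Mirrokni [13] and Kwok, Lau and Lee [9] improve on the square root under assumptions on connectivity or expansion. Theorem 6 uses the density of the seeds instead.

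**Hard Examples.** Weakly coupled long paths are used against spectral partitioning by Guattery and Miller [8], and against single-seed PageRank in [13]. Our long paths follow this idea. Chan, Kwok and Lau [5] give limitations of random walks and evolving sets. Our clique traps and directed traps adapt the standard lollipop graph and winning-streak chain (see [11] for the latter). The additions here are to place traps so that a random half of the cluster misses them, and to defeat every restart probability on one instance.

**Flow Methods.** On undirected graphs, flow algorithms obtain $O(\varphi)$ from a seed set having constant overlap with the cluster [4, 12]. The $p$-norm flow diffusion [7] interpolates between that bound and $O(\sqrt\varphi)$. Our lower bounds concern the PageRank sweep and do not apply to these methods. Theorem 6 shows that, for our random seeds on discrete graphs, one PageRank vector comes within a factor $O(\log^2(1/\varphi))$ of the flow guarantee.

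## 6 Conclusion

For seeds forming a uniformly random subset of the cluster, we determined the best guarantee of the PageRank sweep on each class in Table 1. The square root is unnecessary on discrete graphs and necessary with weights. On unweighted directed graphs, its exponent can be improved exactly when the bound on the out-degree is at most three. We leave open the logarithmic factors in the directed case, and the effect of also bounding in-degrees.

# Appendix

## A Useful Lemmas

Write $\mathcal Lg(v)=\sum_uQ(u,v)(g(v)-g(u))$. Equation (1) says that $\mathcal Lf=\beta\pi(1_D-f)$.

Let $Z\subseteq V$ and $\gamma\ge0$, with $Z\ne V$ or $\gamma>0$. For $w\in Z$, define the Green function $g_w$ of the walk $(X_t)$ by
$$\pi(u)g_w(u)=\sum_{t\ge0}(1+\gamma)^{-t-1}\Pr\nolimits_w[X_t=u,\ X_0,\dots,X_t\in Z].$$
It vanishes off $Z$ and satisfies $\mathcal Lg_w+\gamma\pi g_w=1_{\{w\}}$ on $Z$.

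**Lemma 11.** *For $v,w\in Z$, the function $g_v$ is largest at $v$, and*
$$\sum_uQ(u,v)(g_w(v)-g_w(u))_+\le\Pr\nolimits_w[\text{the walk visits $v$ before leaving $Z$}].$$

*Proof.* By time reversal, $\pi(v)g_v(u)$ is the expected discounted number of visits to $v$ by the reversed walk from $u$ before it leaves $Z$. This is largest for $u=v$.

Let $T_v$ be the hitting time of $v$, and put $\eta=\mathbb E_w[(1+\gamma)^{-T_v};\ T_v\text{ precedes the exit from }Z]$. The strong Markov property gives $g_w\ge\eta g_v$, with equality at $v$. Hence the sum is at most $\eta\mathcal Lg_v(v)\le\eta$. ∎

Apply the lemma to the reversed walk, with $Z=V$ and $\gamma=\beta$. It shows that $\mu_v/\pi$ is largest at $v$, and that every arc $(u,w)$ satisfies
$$Q(u,w)\Big(\frac{\mu_v(u)}{\pi(u)}-\frac{\mu_v(w)}{\pi(w)}\Big)\le\beta.\tag{4}$$

**Lemma 12.** *For every $U\subseteq V$,*
$$\beta\sum_{v\in U}\pi(v)(f(v)-1_D(v))=\sum_{u\notin U}Q(u,U)f(u)-\sum_{u\in U}Q(u,\bar U)f(u).\tag{5}$$
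*Moreover,*
$$\sum_{v\notin S}\pi(v)f(v)\le\frac{|\partial S|}\beta,\qquad \sum_{v\in S}\pi(v)\mu_v(\bar S)\le\frac{|\partial S|}\beta,\tag{6}$$
*and every vertex $v$ satisfies*
$$f(v)\ge\frac{Q(D,v)}{(1+\beta)\mathrm{vol}(V)}.\tag{7}$$

*Proof.* Summing (1) over $U$ gives (5), for any seed set. Taking $U=\bar S$ gives the first part of (6). Taking $U=S$ with seed set $\bar S$ gives the second.

For (7), we have $\mu_v(D)\ge\mu_v(v)P^*(v,D)/(1+\beta)$. Also $\mu_v(v)\ge\pi(v)/\mathrm{vol}(V)$, since $\mu_v/\pi$ is largest at $v$. ∎

**Lemma 13** (Paths).

*(a) Let $s_1,\dots,s_H$ be a path with arcs in both directions, all of the same flow. Suppose its interior vertices have no other arcs. If $\beta\le1$ and $\lceil\beta^{-1/2}\rceil<H$, then $|f(s_H)-f(s_{H-1})|\le2\sqrt\beta$.*

*(b) Let $(z,y)$ be an arc from $S$ to $\bar S$ with $\pi(y)=O(L)\,Q(z,y)$. Suppose that, with probability $1-O(1/L)$, the walk from $y$ steps onto a path of length $L$ in $\bar S$ starting at $y$, and moves on it as a simple random walk until it reaches an end. Then*
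$$f(y)\ge\frac{c\,f(z)}{1+L\sqrt\beta}\quad\text{for }\beta\le1,\qquad f(y)\ge\frac{c\,f(z)}{L(1+\beta)}\quad\text{for all }\beta.$$

*Proof.* (a) By (1), consecutive increments of $f$ along the path differ by at most $2\beta$. The last $k=\lceil\beta^{-1/2}\rceil$ increments have a sum of absolute value at most $1$. So the last one has absolute value at most $1/k+\beta(k-1)\le2\sqrt\beta$.

(b) The second bound is immediate from (1). For the first, let $\varrho$ be the probability of returning to $y$ within $\bar S$, discounted by $(1+\beta)^{-1}$ per step. Iterating (1) inside $\bar S$ gives
$$\pi(y)f(y)\ge\frac{Q(z,y)f(z)}{(1+\beta)(1-\varrho)}.$$
Let $\cosh\xi=1+\beta$ with $\xi>0$. From the first vertex of the path, the discounted probability of reaching $y$ before the other end is
$$\frac{\sinh(\xi(L-1))}{\sinh(\xi L)}=\cosh\xi-\sinh\xi\coth(\xi L)\ge1-O(\sqrt\beta+1/L),$$
using $\coth t\le1+1/t$. Hence $1-\varrho=O(\sqrt\beta+1/L)$. ∎

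## B Proofs

### B.1 Proof of Lemma 5

Choose $t$ uniformly in $(\theta/2,\theta)$. Put $A_t=\{f>t\}$, $O_t=A_t\setminus S$ and $Z_t=S\setminus A_t\subseteq Z$. Then
$$|\partial A_t|\le|\partial S|+|\partial O_t|+|\partial Z_t|.$$
By (6), $\mathrm{vol}(O_{\theta/2})\le2|\partial S|/(\beta\theta)\le\mathrm{vol}(S)/2$. So both $A_t$ and its complement have volume at least $\mathrm{vol}(S)/5$. It remains to bound the expectations of the two boundaries.

**Energy.** Put $h=(\theta-f)_+$ and $F(a)=(\theta-a)_+^2/2$. Since $F$ is convex and $F'$ is $1$-Lipschitz,
$$\tfrac12(F'(a)-F'(b))^2\le F(a)-F(b)-F'(b)(a-b).$$
Take $a=f(u)$ and $b=f(v)$, multiply by $Q(u,v)$, and sum over $u\in V$ and $v\in U$. The terms $F(a)-F(b)$ cancel except on the boundary of $U$, where they contribute at most $\theta^2|\partial U|/2$. Applying (1) to the remaining terms gives
$$\sum_{u,v\in U}Q(u,v)(h(u)-h(v))^2\le\theta^2|\partial U|+2\beta\sum_{v\in U}\pi(v)f(v)h(v).\tag{8}$$

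**Outside $S$.** For $U=\bar S$, the right side of (8) is at most $3\theta|\partial S|$ by (6). An arc within $\bar S$ crosses $O_t$ with probability at most $2|h(u)-h(v)|/\theta$, and only if it touches $O_{\theta/2}$. Such arcs have total flow at most $4|\partial S|/(\beta\theta)$. By Cauchy–Schwarz,
$$\mathbb E_t|\partial O_t|\le|\partial S|+\frac{\sqrt{12}\,|\partial S|}{\theta\sqrt\beta}.$$

**Inside $S$.** For $U=S$, the right side of (8) is at most $\theta^2(|\partial S|+\beta\,\mathrm{vol}(Z))$. The arcs touching $Z$ have total flow at most $2\,\mathrm{vol}(Z)$. The same argument gives
$$\mathbb E_t|\partial Z_t|=O\big(|\partial S|/\sqrt\beta+\sqrt\beta\,\mathrm{vol}(Z)\big).$$
This proves (2).

**Inside $S$ when $\theta\le\beta/2$.** Every seed has $f\ge\beta/(1+\beta)\ge\theta$, so $Z\subseteq S\setminus D$. Given $D$, let $\nu(w)$ be the expected number of distinct vertices that the walk from $w$ visits before leaving $S\setminus D$. Define
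$$R_\ell=\frac1{\mathrm{vol}(S)}\sum_{w\in S}\pi(w)(\nu(w)-\ell)_+.$$
For a fixed trajectory, the first $j$ distinct vertices all lie in $S\setminus D$ with probability at most $2^{-j}$. Jensen's inequality gives $\mathbb ER_\ell\le\sum_{j>\ell}2^{-j}=2^{-\ell}$.

Consider the seminorm
$$\|g\|=\sum_{u,v}Q(u,v)(g(v)-g(u))_+=\tfrac12\sum_{u,v}Q(u,v)|g(v)-g(u)|.$$
For $g=h1_S$, we have $\|g\|=\int_0^\theta|\partial Z_t|\,dt$.

Expand $g=\sum_{w\in Z}c_wg_w$ in the Green functions of $Z$ with $\gamma=0$, so that $c_w=\mathcal Lg(w)$. Summing Lemma 11 over $v\in Z$ gives $\|g_w\|\le\nu(w)$.

We have $g\ge\theta-f-\theta1_{\bar S}$, with equality on $Z$. Hence (1) gives
$$c_w\le\theta\big(\beta\pi(w)+Q(\bar S,w)\big).$$
Also $\sum_{w\in Z}c_w=-\sum_{w\notin Z}\mathcal Lg(w)\ge0$. Therefore $\sum_w|c_w|\le2\theta(\beta\,\mathrm{vol}(Z)+|\partial S|)$. Finally, $|c_w|\le\theta\pi(w)$. Thus
$$\|g\|\le\sum_w|c_w|\nu(w)\le\theta\,\mathrm{vol}(S)\big(2\ell(\beta\zeta+\varphi)+R_\ell\big).$$
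Since $\mathbb E_t|\partial Z_t|\le2\|g\|/\theta$, this proves (3). ∎

### B.2 Proof of Theorem 6

**Part 1.** By symmetry, $\mathrm{vol}(D)\ge\mathrm{vol}(S)/2$ with probability at least $1/2$. Since $\sum_v\pi(v)f(v)=\mathrm{vol}(D)$, inequality (6) then gives $\sum_{v\in S}\pi(v)f(v)\ge0.49\,\mathrm{vol}(S)$. With $\theta=1/4$ and $f\le1$, this forces $\zeta\le0.76$. Apply (2).

For the other parts, put $\ell=\lceil1024\ln(1/\varphi)\rceil$. Fix $v\in S$, write $\mu=\mu_v$, and call $u$ *heavy* if $\mu(u)>1/\ell$. There are fewer than $\ell$ heavy vertices. If the non-heavy vertices of $S$ have total mass at least $1/32$, the Chernoff bound gives
$$\Pr[f(v)<1/128]\le e^{-\ell/512}\le\varphi^2.\tag{9}$$

**Part 2.** Take $\pi=\deg$, $\beta=1/(32\ell^4)$ and $\theta=1/128$. We claim that the non-heavy vertices of $V$ have mass at least $1/16$. We may assume that the heavy vertices have mass at least $1/2$.

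Suppose the heavy vertices of degree at least $2\ell$ have mass at least $1/4$. At least half of the neighbors of each are non-heavy. The claim then follows from $\mu\ge\mu P/(1+\beta)$.

Otherwise, the remaining heavy vertices have mass at least $1/4$ and volume at most $2\ell^2$. So some $u$ has $\mu(u)/\deg(u)\ge1/(8\ell^2)$. By (4), every vertex within distance $2\ell^2$ of $u$ has mass at least $1/(16\ell^2)$. There are at least $2\ell^2$ such vertices, because the graph is connected, $|V|^2\ge\mathrm{vol}(S)\ge1/\varphi$, and $\varphi$ is small. At least $\ell^2$ of them are non-heavy. This proves the claim.

Thus (9) holds whenever $\mu_v(\bar S)\le1/32$. By (6), the other vertices of $S$ have volume at most $32|\partial S|/\beta$. Markov's inequality gives $\zeta\le32\varphi/\beta+\varphi$ with probability at least $1-\varphi$. Now (2) gives $\Phi_\alpha(D)=O(\varphi/\sqrt\beta)=O(\varphi\ell^2)$.

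**Part 3.** Take $\theta=\beta/2$. For small $\varphi$, we have $\theta\le1/128$ and $\varphi\le\beta\theta/4$. By (6), the vertices $v\in S$ with $\mu_v(\bar S)\ge\theta$ have volume at most $2|\partial S|/\beta^2$. Consider any other $v\in S$.

If no vertex is heavy, (9) applies. Otherwise, let $u_0$ be heavy. By (4) and $\pi(w)\ge Q(u,w)$, every arc $(u,w)$ satisfies
$$\mu(w)\ge\mu(u)/\Delta-\beta.$$
Put $J=\lfloor\log_\Delta(1/(3\beta\ell))\rfloor$. Every vertex reachable from $u_0$ within $J$ steps has mass at least $\Delta^{-J}/\ell-2\beta\ge\beta>\theta$. All these vertices therefore lie in $S$. By irreducibility there are at least $J+1$ of them. If $v\in Z$, none of them is a seed. Hence $\Pr[v\in Z]\le2^{-J-1}\le(3\beta\ell)^\kappa$.

We obtain
$$\mathbb E\zeta\le2\varphi/\beta^2+\varphi^2+(3\beta\ell)^\kappa=o(1/\ell).$$
With probability at least $1-2/\ell$, both $\zeta\le\ell\,\mathbb E\zeta$ and $R_\ell\le\ell2^{-\ell}$. Then (3) gives
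$$\Phi_\alpha(D)=O\big(\ell^3(\varphi\beta^{-3/2}+\beta^{1+\kappa})\big).$$
Both $\varphi\beta^{-3/2}$ and $\beta^{1+\kappa}$ equal $\varphi^{e(\Delta)}$. ∎

### B.3 Proof of Lemma 7

By (1), $|f-P^*f|\le\beta$. Let $\eta(v)$ be the probability that the reversed walk from $v$ hits $r$ before $r'$. For each starting vertex $v$ listed in the lemma, optional stopping gives
$$|f(v)-\eta(v)f(r)-(1-\eta(v))f(r')|\le\beta T.$$

Suppose $|f(r)-f(r')|\le4\beta T$. Then all listed vertices have values within $5\beta T$ of $f(r)$. Equation (5) for $U=\bar S$ gives $\beta\,\mathrm{vol}(\bar S)f(r)/2\le10\beta T|\partial S|$, contrary to the hypothesis.

So $|f(r)-f(r')|>4\beta T$. The difference $f(y)-f(x)$ is within $2\beta T$ of $\frac35(f(r)-f(r'))$, and therefore has the same nonzero sign. Hence no sweep set has $r,x$ on one side and $r',y$ on the other. ∎

### B.4 Proof of Theorem 9

**Construction.** Let $K$ be a large integer constant, and let $L\to\infty$ through multiples of $4$. Put $W=L/4$ and $H=KL$. Until $K$ is fixed below, all constants are independent of $K$.

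A *trap* is one of the following graphs on $k$ vertices:

- one vertex with a self-loop of weight $H$;
- a triangle with edges of weight $H$;
- an unweighted clique with $k=\lceil\sqrt H\rceil+1$.

Fix one kind of trap. All other edges have weight $1$, and $\pi$ is the weighted degree.

Start with vertices $r,x,r',y$ and two *bridges* $\{r,y\}$ and $\{r',x\}$. Join $x$ to $r$ by $W$ internally disjoint paths of length $L$, and join $y$ to $r'$ in the same way.

Attach $n=2^kL$ *cells* to $r$. A cell is a path $s_1,\dots,s_H$, with $s_1$ adjacent to $r$ and $s_H$ adjacent to one vertex of a private trap. Attach $N=nH$ leaves to $r$.

Let $S$ be the component of $r$ when the bridges are removed. Finally, attach $\mathrm{vol}(S)$ leaves to $r'$. Then $\mathrm{vol}(\bar S)\ge2\,\mathrm{vol}(S)$, both volumes are $\Theta(N)$, and $\varphi=2/\mathrm{vol}(S)$. Also $N\ge KL^2$, and each trap has volume between $H$ and $7H$.

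**Optimality of $S$.** Let $E$ avoid $r$ and $r'$. Every cell, long path or leaf that meets $E$ contributes a crossing edge, and has volume $O(H)$. Hence
$$|\partial E|\ge c\,\mathrm{vol}(E)/H.\tag{10}$$
So sets that do not separate $r$ from $r'$ have conductance at least $c/H\ge cW/N$. Sets that separate $x$ from $r$, or $y$ from $r'$, have boundary at least $W$. Both kinds have conductance $\Omega(W/N)=\Omega(L\varphi)$.

Up to complementation, any other set $A$ contains $r,x$ and avoids $r',y$. If $E=A\triangle S$ is nonempty, (10) gives
$$|\partial A|=|\partial S|+|\partial E|>\varphi(\mathrm{vol}(S)+\mathrm{vol}(E))\ge\varphi\,\mathrm{vol}(A).$$
Thus $S$ and $\bar S$ are the only minimizers.

**Seeds.** Call a cell *empty* if neither its trap nor $s_H$ contains a seed. The expected number of empty cells is $L/2$. With probability $1-o(1)$, at least $W$ cells are empty and at least $N/3$ leaves of $r$ are seeds. Assume this event, which does not depend on $\beta$. By (7), $f(r)\ge\rho/(1+\beta)$ for an absolute constant $\rho\in(0,1)$.

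We show that every sweep set $A$ separating $r$ from $r'$ has $|\partial A|\ge W$.

**Case $\beta\le\rho/(20L^2)$.** The paths between $y$ and $r'$ have effective conductance $W/L=1/4$. So the walk from $y$ hits $r$ first with probability $4/5$. By symmetry, the probability from $x$ is $1/5$. The hitting times in Lemma 7 are at most $T=L^2$, by comparison with a reflecting simple random walk. For large $K$ the lemma applies and gives $|\partial A|\ge W$.

**Case $\beta>\rho/(20L^2)$.** By (6), $f(r')\le2/(\beta N)<f(r)$ for large $K$. So $r\in A$ and $r'\notin A$. Lemma 13(b), with $z=r$, gives
$$f(y)\ge\frac c{L\sqrt\beta}\quad(\beta\le1),\qquad f(y)\ge\frac c{L\beta^2}\quad(\beta>1).$$

Let $f_{\min}$ be the least value of $f$ on the trap of an empty cell.

- If $\beta\le1$, apply (5) to the trap together with $s_H$. Lemma 13(a) gives $\beta Hf_{\min}\le2\sqrt\beta$.
- If $\beta>1$, apply (5) to the trap alone. It gives $\beta Hf_{\min}\le f(s_H)\le1/(1+\beta)$.

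Since $H=KL$, we can fix $K$ so that $f_{\min}<f(y)$ in both cases. If $y\in A$, all $W$ paths from $y$ to $r'$ are cut. Otherwise every empty cell has a vertex outside $A$ and contributes a crossing edge. Either way, $|\partial A|\ge W$.

**The resulting bounds.** We have shown $\Phi_\alpha(D)=\Omega(L\varphi)$ for all $\alpha$. For the first two traps, $\varphi=\Theta(L^{-2})$, giving $\Omega(\sqrt\varphi)$. For the clique, the graph is discrete and $\log(1/\varphi)=\Theta(k)=\Theta(\sqrt L)$, giving $\Omega(\varphi\log^2(1/\varphi))$.

For hypergraphs, regard each edge of the triangle example as a hyperedge of the same weight, with $\gamma_e\equiv1$. The walk becomes $(I+P)/2$. This halves every conductance and replaces $\beta$ by $2\beta$ in (1), so the lower bound carries over. ∎

### B.5 Proof of Theorem 10

#### Parameters

Let $L=2^\lambda$ for an integer $\lambda\to\infty$, and put
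$$K=\lambda^3,\qquad n=L^2,\qquad \ell=\lceil\log_2(KL)\rceil,\qquad \sigma=L^{-(2+2\kappa)/3}\le1/L.$$

- $H=\Delta^d$ is the least power of $\Delta$ that is at least $K^8L$.
- $B$ is the largest power of $2$ that is at most $\sigma/(K^5L)$, and $W=BL/4$.
- $\varepsilon$ is the largest power of $2$ with $n\varepsilon H\le1/K$, and $M=\varepsilon H$.

#### Construction

We describe a directed graph together with a circulation that each vertex splits equally among its outgoing arcs. This circulation is then the stationary flow $Q$ of the unweighted walk. There are two roots $r,r'$ and three kinds of components.

**Strings.** There are $n$ directed paths on $\ell+2$ vertices. Each receives flow $1/(2n)$ at its first vertex, and its last vertex points to $r$.

**Landing paths.** Each root has a path $p_1,\dots,p_L$ with arcs in both directions, and an arc from $p_1$ to that root. The path receives flow $W$ at $p_1$, and flow $B$ at $p_L$ through a *bridge*. Every arc out of $p_t$ has flow $W+Bt$. We call the end $p_L$ by the name $x$ for the root $r$, and $y$ for the root $r'$.

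**Cells.** A *type* is a pair $(i,m)$, where $1\le i<d$ and $m$ is a power of $2$ in $[1,\Delta^i]$. There are $O(\lambda^2)$ types, and we take $n$ cells of each. A cell contains the directed cycle
$$a\to u_1\to\dots\to u_i\to b\to q_0\to u_{i+1}\to\dots\to u_d\to s_H\to a$$
and the arc $b\to a$. It also contains:

- an *antenna* $q_0,\dots,q_m$ and a *stem* $s_1,\dots,s_H$, both paths with arcs in both directions;
- the arc $s_1\to r$;
- $\Delta-1$ *relays* whose only outgoing arc goes to $a$, and $\Delta-1$ whose only outgoing arc goes to $b$;
- arcs from $u_t$ to all relays of $a$ if $t\le i$, and to all relays of $b$ if $t>i$.

The cell receives flow $\varepsilon$ at $s_1$. With $F=M\Delta^{-i}$, the flows are as follows, and each relay forwards what it receives.

| Tail of the arc | Flow of the arc |
|---|---|
| a stem vertex | $\varepsilon$ |
| $b$ or an antenna vertex | $F$ |
| $a$ | $(F+\varepsilon)\Delta^i$ |
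| $u_t$, $t\le i$ | $(F+\varepsilon)\Delta^{i-t}$ |
| $u_t$, $t>i$ | $\varepsilon\Delta^{d-t}$ |

The relays deliver $(F+\varepsilon)(\Delta^i-1)$ to $a$ and $F-\varepsilon$ to $b$, so flow is conserved. We have $\pi(a)\ge M$, $\pi(b)=2F$ and $\pi(u_t)=\Theta(M\Delta^{-t})$. The cell has volume $O(M)$, and all its arcs have flow at least $\varepsilon$.

**Feeding the components.** The root $r$ sends flow $1$ down a binary tree in which every internal vertex has two children. The leaves are:

- one for each string, each cell and the landing path of $r$, with a single arc supplying flow $1/(2n)$, $\varepsilon$ or $W$ respectively;
- a leaf $z$ of flow $2B$, with an arc to $r$ and the bridge $z\to y$;
- spare leaves, each with a single arc to $r$.

The prescribed flows are powers of $2$ with sum $1/2+o(1)$. The spare leaves take the binary expansion of the remainder. By Kraft's equality the tree exists, and its depth is $O(\lambda)$.

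Let $S$ consist of this tree, the strings, the cells and the landing path of $r$. Then $\mathrm{vol}(S)=\Theta(\lambda)$.

The root $r'$ has a similar tree, whose total flow is the power of $2$ in $[2\,\mathrm{vol}(S),4\,\mathrm{vol}(S))$. One leaf supplies flow $W$ to its landing path. Another has flow $2B$, with an arc to $r'$ and the bridge to $x$. Its spare leaves point to $r'$.

The graph is strongly connected, has no loops or parallel arcs, and has out-degree at most $\Delta$. Moreover,
$$\mathrm{vol}(\bar S)\ge2\,\mathrm{vol}(S),\qquad \mathrm{vol}(V)=O(\lambda^2),\qquad \varphi=B/\mathrm{vol}(S)\le\sigma/L.$$
Thus $\varphi^{e(\Delta)}\le\sigma$ and $\log(1/\varphi)=\Theta(\lambda)$.

#### Optimality of $S$

Let $E$ avoid both roots. If $E$ meets a component, a directed path through that component to its root contains a crossing arc. The volume of the component is $O(H)$ times the flow of that arc. Every tree vertex of $E$ lies below a crossing tree arc, and the subtree below an arc has volume $O(\lambda)$ times its flow. So (10) holds here too. In particular, sets that do not separate the roots have conductance at least $c/H\ge c\sigma/K^8$.

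A set separating $x$ from $r$, or $y$ from $r'$, is crossed by an arc of flow at least $W\ge\sigma/(8K^5)$. Both kinds of sets have conductance larger than $\varphi$.

Up to complementation, any other set $A$ contains $r,x$ and avoids $r',y$. Put $E=A\triangle S$. An arc other than a bridge crosses $A$ exactly when it crosses $E$. A bridge fails to cross $A$ only if its tail is in $E$. In that case, the tree path to this tail contains a crossing arc of flow at least $2B$. Hence
$$|\partial A|\ge|\partial S|+|\partial E|/3.$$
By (10), this exceeds $\varphi\,\mathrm{vol}(A)$ if $E\ne\emptyset$. So $S$ and $\bar S$ are the only minimizers.

It remains to show that, with probability $1-o(1)$, for all $\beta$, every sweep set $A$ separating the roots has crossing flow at least $c\sigma/K^{11}$. Let $\tau$ denote the threshold of $A$.

#### Seeds

We use two seed patterns in a string: the last vertex is a seed; or the first vertex is the only seed. For each cell type and each $1\le j<d$, we use two more.

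- **Pattern I$_j$.** The vertex $u_j$ is a seed. The vertices $a,b,u_1,\dots,u_{j-1}$, the relays and the antenna contain no seed. We use this only for $m=1$.
- **Pattern II$_j$.** The vertices $a,u_1,\dots,u_{j-1}$ and the relays contain no seed. At least half of the $q_t$ with $t>m/2$ are seeds.

Both have probability $\Omega(2^{-j})$. There are $O(\lambda^3)$ patterns in total, each of probability $\Omega(1/H)$, and each is tried in $n=L^2$ independent copies. By Chernoff and union bounds, with probability $1-o(1)$ each occurs at least half as often as expected.

Put $j_0=\lfloor\log_2\lambda\rfloor$. With probability at least $1-1/\lambda$, there is a seed among $z$ and its $j_0$ nearest ancestors. Assume all these events.

Equations (7), (6) and (1), respectively, now give
$$f(r)\ge\frac c{(1+\beta)\lambda^2},\qquad f(r')\le\frac B\beta,\qquad f(z)\ge\frac\beta{(1+\beta)^{j_0+1}}.\tag{11}$$
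The first bound uses $Q(D,r)\ge1/8$, supplied by the strings.

#### Case 1: $\beta<(KL)^{-2}$

The walk from $y$ visits $y$ an expected $L$ times before leaving its landing path. By time reversal, so does the reversed walk. The reversed walk therefore exits through the bridge with probability $BL/(W+BL)=4/5$, and then climbs the tree to $r$. Otherwise it climbs to $r'$. The situation at $x$ is symmetric.

On a landing path, $\pi$ varies by at most a constant factor, and the forward walk makes $O(L)$ expected visits to each vertex before leaving. By time reversal, the reversed walk leaves in expected time $O(L^2)$. From a tree vertex it reaches a root in $O(\lambda)$ steps.

So we may take $T=O(L^2)$. Then $\beta T=O(K^{-2})$ and $T|\partial S|=O(K^{-5})$. By (11), Lemma 7 applies, and the crossing flow is at least $W$.

#### Case 2: $(KL)^{-2}\le\beta\le1$

We have $f(z)\ge c/\lambda^2$. For $\beta\ge1/\lambda$ this follows from (11). For smaller $\beta$ it follows from $f(z)\ge(1+\beta)^{-O(\lambda)}f(r)$. Put
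$$\theta_0=\frac1{K^2L\sqrt\beta}\le\frac1K.$$
Lemma 13(b) and (11) give $f(y)>\theta_0$, $f(r)>\theta_0$ and $f(r')\le K^{-3}$. If $\tau<\theta_0$, then $r,y\in A$ and $r'\notin A$, so the crossing flow is at least $W$.

Now suppose $\tau\ge\theta_0$, and put $\tau'=\min(\tau,1/K)$. Let $j$ be least with $\Delta^{-j}\le\tau'/K$. Then $1\le j<d$ and $2^{-j}\ge c(\tau')^\kappa/K$.

**Claim.** *There is a type with*
$$F/M\ge c\max\big(\beta,\sqrt{\tau'\beta}\big)/K^3$$
*such that, in at least $cn(\tau')^\kappa/K$ of its cells, $f(a)<\tau'$ while $f>\tau'$ at $b$ or somewhere on the antenna.*

*Proof.* Let $U$ be a cell with $s_1,\dots,s_{H-1}$ removed. Equation (5) and Lemma 13(a) give
$$f(a)\le\frac{\mathrm{vol}(D\cap U)}M+\frac2{H\sqrt\beta}\le\frac{\mathrm{vol}(D\cap U)}M+\frac{2\tau'}{K^6}.\tag{12}$$

*Suppose $\tau'\le\beta/K^2$.* Take $m=1$, and let $i$ be least with $\Delta^{-i}\le\beta/K^2$. Then $i<j$, and $F/M=\Theta(\beta/K^2)$ satisfies the stated bound.

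Consider a cell with Pattern I$_j$. Here $\mathrm{vol}(D\cap U)=O(M\Delta^{-j})$, so (12) gives $f(a)=O(\tau'/K)<\tau'$. The seed $u_j$ has $f(u_j)\ge\beta/2$. Applying (1) along the two arcs from $u_j$ through a relay to $b$ gives
$$f(b)\ge c\beta\,\frac{\pi(u_j)}{\pi(b)}\ge c\beta\Delta^{i-j}\ge cK\tau'>\tau'.$$

*Suppose $\tau'>\beta/K^2$.* Let $m\ge2$ be the least power of $2$ that is at least $K\sqrt{\tau'/\beta}$. Let $i$ be least with $\Delta^{-i}\le\tau'/(Km)$. Then $i\ge j$, $m\le\Delta^i$, and
$$\frac FM=\Delta^{-i}\ge\frac{\sqrt{\tau'\beta}}{8K^2}\ge\frac{\theta_0\sqrt\beta}{8K^2}=\frac1{8K^4L}>\frac1H.$$
So $i<d$, and $(i,m)$ is a type. The stated bound on $F/M$ follows since $\sqrt{\tau'\beta}>\beta/K$.

Consider a cell with Pattern II$_j$. Here $\mathrm{vol}(D\cap U)=O(M\Delta^{-j}+Fm)=O(M\tau'/K)$, so again $f(a)<\tau'$. Suppose $f\le\tau'$ on the whole antenna. For $1\le t\le m/2$, equation (5) applied to $\{q_t,\dots,q_m\}$ gives
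$$f(q_t)-f(q_{t-1})\ge\beta(m/4-2m\tau')\ge\beta m/8.$$
Summing gives $f(q_{m/2})\ge\beta m^2/16\ge K^2\tau'/16>\tau'$, a contradiction. This proves the claim. ∎

If $\tau>1/K$, then $r'\notin A$ and so $r\in A$. Each cell in the claim has $a\notin A$, and therefore has a crossing arc of flow at least $\varepsilon$. The total is at least $cn\varepsilon/K^2\ge c/(K^3H)\ge c\sigma/K^{11}$.

If $\tau\le1/K$, then $\tau'=\tau$. In each cell of the claim, $A$ separates two vertices of the path $a,b,q_0,\dots,q_m$. Consecutive vertices of this path are joined by arcs of flow $F$. Since $nM\ge1/(2K)$, the total crossing flow is at least
$$c\,K^{-5}\,\tau^\kappa\max\big(\beta,\sqrt{\tau\beta}\big).$$
Now use $\tau\ge\theta_0$ and $1/2\le\kappa\le1$. If $\beta\ge L^{-2/3}$, then
$$\tau^\kappa\beta\ge K^{-2}L^{-\kappa}\beta^{1-\kappa/2}\ge\sigma/K^2.$$
If $\beta\le L^{-2/3}$, then
$$\tau^\kappa\sqrt{\tau\beta}\ge K^{-3}L^{-\kappa-1/2}\beta^{1/4-\kappa/2}\ge\sigma/K^3.$$
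So the crossing flow is at least $c\sigma/K^8$.

#### Case 3: $\beta>1$

Put $\theta_1=(1+\beta)^{-\ell}$. By (11) and Lemma 13(b),
$$f(y)\ge\frac{c}{L(1+\beta)^{j_0+1}},\qquad\text{while}\qquad \theta_1\le\frac{2\lambda}{KL(1+\beta)^{j_0+1}}.$$
Hence $f(y)>\theta_1$. By (11), also $f(r)>\theta_1$ and $f(r')<1/2$. If $\tau<\theta_1$, the crossing flow is at least $W$, as in Case 2.

Otherwise, consider a string whose only seed is its first vertex. That vertex has $f>1/2$. The last vertex has $f\le(1+\beta)^{-\ell-1}<\tau$, so it lies outside $A$. If $\tau\le1/2$, the first vertex lies in $A$. If $\tau>1/2$, then $r'\notin A$ and so $r\in A$. In both cases, the string or its arc to $r$ contributes crossing flow $1/(2n)$. There are $\Omega(n/(KL))$ such strings, giving a total of at least $c/(KL)\ge c\sigma/K$.

In every case the crossing flow is at least $c\sigma/K^{11}$. Dividing by $2\,\mathrm{vol}(V)=O(\lambda^2)$, we conclude that
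$$\Phi_\alpha(D)\ge c\,\sigma/\lambda^{35}\ge\varphi^{e(\Delta)}/\log^{O(1)}(1/\varphi)$$
for all $\alpha\in(0,1)$. ∎
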